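\documentclass[11pt]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,tabularx,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Cc}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Cen}{\mathsf C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\allowdisplaybreaks

\title{Simulating adaptive queries by Choi states for noisy classical-quantum channels in an unknown basis}
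\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a coherent, adaptive tester gains over copies of the Choi state when the tested property does not depend on the input basis. We consider channels from dimension $\din$ to dimension $\dout$ that contain depolarizing noise at a rate $\eta>0$, and let $\widetilde O$ hide factors polynomial in $\dout$, $\log\din$ and $1/\eta$. We prove the following.
(i) For noisy classical-quantum channels, which include all noisy two-outcome measurements, any $n\le\din^2/\widetilde O(1)$ adaptive queries made in a Haar-random input basis can be simulated from $\widetilde O(n)$ Choi states.
(ii) The exponent $2$ in this range is optimal.
(iii) Within this range, the cost of distinguishing any two such channels in an unknown basis is given, up to the same factors, by an explicit formula in their power sums.
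(iv) For every noisy channel, classical-quantum or not, Choi states are optimal up to the same factors for distinguishing it, in an unknown basis, from a noisy state-replacement channel.
The main tool is a Fourier growth bound in trace norm that holds for all coherent adaptive testers.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The simplest way to probe an unknown channel $\M$ is to feed it half of a maximally entangled state. Each use then yields one copy of the Choi state $\rho_\M$, and a question about the channel becomes a question about a state. A general tester can do much more. It can entangle its inputs, keep a quantum memory, and prepare each input in the light of earlier outputs.

Lower bounds against such testers are correspondingly harder to prove. For example, Ghosh, Jackson and Datta~\cite{GJD26} show that testing for the completely depolarizing channel $\N$ in diamond distance takes $\Omega(\din^2/\varepsilon^2)$ non-adaptive queries. Their adaptive bound is $\Omega(\din\dout/\varepsilon^2)$, which for a qubit output leaves room for a quadratic speedup.

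That problem does not refer to any basis of the input space. Neither do questions about the spectrum of a measurement or the capacity of a channel. For states, a single measurement, weak Schur sampling, is optimal for all basis-independent questions. We look for a comparable principle for channels:

\begin{center}
\textit{For properties that do not depend on the input basis, how many queries does a coherent adaptive tester need before it can substantially outperform Choi states?}
\end{center}

Write $\Ad_U(X):=UXU^\dagger$. The question concerns all tasks of the following form.

\begin{problem}[Basis-independent testing]\label{prob:inv}
Let $\mathcal P_0,\mathcal P_1$ be disjoint sets of channels, each closed under $\M\mapsto\M\circ\Ad_U$ for every unitary $U$. Given access to $\M$, decide with success probability at least $2/3$ between
\[
H_0:\ \M\in\mathcal P_0\qquad\text{and}\qquad H_1:\ \M\in\mathcal P_1 .
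\]
When $\mathcal P_i=\{\M_i\circ\Ad_U\}_U$, we call the task \emph{distinguishing $\M_0$ from $\M_1$ in an unknown basis}.
\end{problem}

\subsection{Results}

From now on $d:=\din\ge2$ and $b:=\dout\ge2$. For $0<\eta<1$, a channel is \emph{$\eta$-noisy} if it equals $\eta\N+(1-\eta)\M'$ for some channel $\M'$. Our losses are powers of
\[
\Gamma:=bK/\eta,\qquad\text{where}\qquad K:=\lceil\log_2 2d\rceil .
\]
For fixed $b$ and $\eta$ they are polylogarithmic in $d$.

A \emph{classical-quantum} channel measures its input in an orthonormal basis and prepares a state that depends on the outcome. Up to a rotation of the input, it is
\begin{equation}\label{eq:cq}
\Q_x(X):=\sum_{i=1}^d\langle i|X|i\rangle\,\frac{I+x_i}{b}
\end{equation}
for a list $x=(x_1,\dots,x_d)$ of traceless Hermitian operators. This class contains every two-outcome measurement, every POVM with commuting effects, and the hard family of~\cite{GJD26}.

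Our main result is a simulation theorem for this class (Theorem~\ref{thm:sim}). There is a universal constant $c$ such that, for $\eta$-noisy classical-quantum channels in a Haar-random basis and constant error,
\[
\textit{any }\ n\le d^2/\Gamma^{c}\ \textit{ coherent adaptive queries can be simulated from }\ \Gamma^{c}n\ \textit{ Choi states.}
\]
The measurement on the Choi states does not depend on the strategy being simulated. Consequently, for every instance of Problem~\ref{prob:inv} inside this class, a lower bound of $N$ Choi states implies a lower bound of $\min\{N,d^2\}/\Gamma^{O(1)}$ adaptive queries.

The range cannot be extended by any power of $d$. For $d^2\le n\le d^3$ there is a pair of noisy two-outcome measurements that $O(n)$ adaptive queries distinguish in an unknown basis, whereas $\Omega(n^2/d^2)$ Choi states are needed (Theorem~\ref{thm:sharp}).

We also identify what a tester can see below this threshold. Define the \emph{power-sum distance}
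\begin{equation}\label{eq:dist}
\Delta(x,y):=\sup_{k\ge1}\Big\|\sum_i x_i^{\otimes k}-\sum_i y_i^{\otimes k}\Big\|_\infty^{1/k}.
\end{equation}
Let $\Q_x$ and $\Q_y$ be $\eta$-noisy with $\Delta(x,y)\ge\Gamma^{c}$. Then distinguishing them in an unknown basis costs
\[
d^2/\Delta(x,y)^2
\]
up to a factor $\Gamma^{O(1)}$, both in adaptive queries and in Choi states (Corollary~\ref{cor:formula}). For two-outcome measurements with effects $(I\pm G)/2$ and $(I\pm G')/2$, the distance is $\sup_k|\tr G^k-\tr G'^k|^{1/k}$.

Two further results hold for all $\eta$-noisy channels (Theorem~\ref{thm:general}). First, in a random basis, $n$ queries separate two such channels with advantage at most $\Gamma^{O(1)}\sqrt n\,(\|\rho_\M-\rho_{\M'}\|_1+1/d)$, however large their diamond distance is. Second, suppose that one of the two is a state-replacement channel. Then a Hilbert--Schmidt test on Choi states is optimal for that pair, up to a factor $O(b^2\eta^{-2}\log^3d)$. One special case concerns the two problems of~\cite{GJD26}.

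\begin{corollary}\label{cor:dep}
Let $0<\varepsilon\le1/4$. A coherent adaptive tester needs $\Omega\big(d^2/(\varepsilon^2\log^3d)\big)$ queries to distinguish $\N$ from all channels that are $\varepsilon$-far from it in diamond distance. The same bound holds for testing membership in the set of state-replacement channels.
\end{corollary}

For bounded $b$, this is within a factor $O(\log^3d)$ of the cost of full tomography. Table~\ref{tab} collects the results.

The proof has three steps. We first expand the acceptance operator of a tester over subsets $S$ of its queries, obtaining operator-valued Fourier coefficients $\widehat T(S)$. Theorem~\ref{thm:fourier} shows that every coherent adaptive tester obeys
\[
\sum_{|S|=k}\|\widehat T(S)\|_1^2\le k!\,(10\ln d)^k .
\]
The bound does not depend on $n$, on $b$, or on the size of the memory. Because it is in trace norm, it controls correlations with permutations of the input registers, which are the operators that Haar averaging produces.

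We then integrate by parts over the unitary group. This shows that for $n\ll d^2$, a derivative of the averaged acceptance probability along one input direction costs only about $\sqrt n/d$. Finally, we prove that a symmetric function with such small derivatives is nearly determined by its first $K$ power sums. Choi states estimate these sums at the matching resolution.

Some noise is necessary for these lower bounds. The antisymmetric state on $d$ registers reveals the rank of a projective two-outcome measurement exactly in $d$ queries, although adjacent ranks have $\Delta=2$. We do not prove the simulation theorem outside the classical-quantum class, since the last step exchanges the $x_i$ one at a time. We also make no claim about running time or about the best value of $c$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabularx}{\linewidth}{>{\raggedright\arraybackslash}p{0.39\linewidth}>{\raggedright\arraybackslash}p{0.16\linewidth}>{\raggedright\arraybackslash}X}
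\hline
\textbf{Task}&\textbf{Access}&\textbf{Cost}\\\hline
Completely depolarizing channel&Choi states&$O(d^2b/\varepsilon^2)$ \cite{FFGO23,BOW19}\\
&Non-adaptive&$\Omega((d^2+d^{3/2}b)/\varepsilon^2)$ \cite{GJD26}\\
&Adaptive&$\Omega(db/\varepsilon^2)$ \cite{GJD26}\\
&Adaptive&$\Omega(d^2/(\varepsilon^2\log^3d))$, Cor.~\ref{cor:dep}\\\hline
Any noisy channel against a noisy replacement channel&Adaptive or Choi states&$1/\kappa^2$, with $\kappa$ as in Theorem~\ref{thm:general}\\
Two noisy classical-quantum channels with $\Delta\ge\Gamma^c$&Adaptive or Choi states&$d^2/\Delta^2$, Cor.~\ref{cor:formula}\\
Any task on noisy classical-quantum channels with adaptive cost $n\le d^2/\Gamma^c$&Choi states&$n$, Theorem~\ref{thm:sim}\\\hline
\end{tabularx}
\caption{All testers may use ancillas and joint measurements. The last three rows are instances of Problem~\ref{prob:inv}, and their costs are stated up to factors $\Gamma^{O(1)}$.}\label{tab}
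\end{table}

\subsection{Related Work}

\paragraph{Canonical Testers:}
Weak Schur sampling is optimal for unitarily invariant properties of states~\cite{MdW16,OW15}. For properties of dense graphs, Goldreich and Trevisan replace an arbitrary tester by a random induced subgraph at quadratic cost~\cite{GT03}. Theorem~\ref{thm:sim} is a statement of this kind for a class of channels.

\paragraph{Channel Testing:}
Certification was studied with incoherent measurements in~\cite{FFGO23}, and in the trace distance between Choi states in~\cite{RAS24}. The latter paper asks whether optimal certification ever requires more than Choi states. Adaptivity can help in channel discrimination~\cite{HHLW10}.

It can be removed for teleportation-covariant channels~\cite{PLOB17}, and for families parametrized by an environment state~\cite{DW19}. The adaptive bound of~\cite{GJD26}, which is the closest earlier work, applies the second idea after fixing the hidden input direction. Our simulation instead relies on the averaging over the hidden basis. Port-based teleportation~\cite{IH08} applies to every channel, but spends order $d^2$ Choi states on a single query.

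\paragraph{Fourier Growth:}
Level-$k$ bounds for classical decision trees are due to Tal~\cite{Tal20} and to Sherstov, Storozhenko and Wu~\cite{SSW21}. Girish, Tal and Wu~\cite{GTW21} treat noisy decision trees by an induction over martingales. Bounds for noisy quantum algorithms with Boolean oracles appear in~\cite{Gir25}. Those results concern scalar coefficients.

Our basic step follows the entropic proof of the level-one inequality~\cite{IMR14} and the chain-rule argument behind information causality~\cite{PPK09}. Bansal and Sinha~\cite{BS21} combined Fourier growth with Gaussian integration by parts. We use the Schwinger--Dyson identity for the unitary group~\cite{CGM09} in a similar role.

\section{Notation and Preliminaries}

\subsection{Operator and channel notation}

\paragraph{Basic notation:}
Input registers are copies of $A=\C^d$ and output registers are copies of $B=\C^b$. A pair $A_tB_t$ is a \emph{slot}. We write $\tau$ for a maximally mixed state and $\F_{ij}$ for the swap of $A_i$ and $A_j$. An operator on several slots is \emph{centered} if its partial trace over each single output register vanishes. All implied constants, including the exponent in $\Gamma^{O(1)}$, are universal.

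Put $m:=b^2-1$ and fix traceless Hermitian operators $E_1,\dots,E_m$ on $B$ with $\tr(E_\alpha E_{\alpha'})=b\,\delta_{\alpha\alpha'}$. They satisfy $\|E_\alpha\|_\infty\le\sqrt b$ and $\|E_\alpha\|_1\le b$.

\paragraph{Standard inequalities:}
Let $W\succeq0$ act on a system containing a register $Y$. Averaging over the Weyl operators of $Y$ gives
\begin{equation}\label{eq:weyl}
W\preceq(\dim Y)^2\,\tr_YW\otimes\tau_Y .
\end{equation}
For Hermitian $\Theta$ and a state $\sigma\succ0$, define
\[
\chi(\Theta,\sigma):=\tr(\Theta^2\sigma^{-1})=\max_V\big[2\operatorname{Re}\tr(V\Theta)-\tr(V\sigma V^\dagger)\big].
\]
The variational formula shows that $\chi$ does not increase under a partial trace of both arguments. The same holds for the relative entropy $D$. Pinsker's inequality and the monotonicity of the Petz--R\'enyi divergence in its order give, for a state $\rho$,
\begin{equation}\label{eq:pinsker}
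\tfrac12\|\rho-\sigma\|_1^2\le D(\rho\|\sigma)\le\ln\chi(\rho,\sigma).
\end{equation}
The first inequality does not need $\sigma$ to be invertible.

\paragraph{Channels:}
Let $\M_H$ be the map with Choi matrix $\sum_{i,j}|i\rangle\langle j|\otimes\M_H(|i\rangle\langle j|)=(I+H)/b$. It is a channel exactly when $H$ is centered and $H\succeq-I$. Its Choi state is then $(I+H)/(db)$, and Eqn.~\eqref{eq:weyl} gives $\|H\|_\infty\le b^2$.

The channel is $\eta$-noisy exactly when $H\succeq-(1-\eta)I$, and we then call $H$ $\eta$-noisy as well. We have $\N=\M_0$. State-replacement channels correspond to $H=I_A\otimes Y$, and $\Q_x$ corresponds to $H_x:=\sum_i|i\rangle\langle i|\otimes x_i$.

To keep track of weak signals, we fix a number $0<h\le b$ and define the convex set
\[
\Cc:=\{Y=Y^\dagger:\ \tr Y=0,\ \ Y\succeq-(1-\eta)I,\ \ \|Y\|_\infty\le h\}.
\]
Let $\mathsf{CQ}(\eta,h)$ consist of the channels $\Q_x\circ\Ad_U$ with $x\in\Cc^d$. For $h=b$ it contains every $\eta$-noisy classical-quantum channel.

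\subsection{Haar-random unitaries}

Let $\bm U$ be Haar-random on $A$. For an operator $W$, the bold symbol $\bm W$ denotes its conjugate by $\bm U$ on every input register. The channel $\M_{\bm H}$ has the same distribution as $\M_H\circ\Ad_{\bm U}$.

\begin{lemma}[Schwinger--Dyson identity]\label{lem:sd}
Let $W$ and $V$ act on disjoint sets of registers. Suppose that the only input register of $W$ is $A_a$, and that those of $V$ are $(A_j)_{j\in J}$. Then
\[
d\,\E[\bm W\bm V]=\E[(\tr_{A_a}W)\bm V]+\sum_{j\in J}\E\big[\bm W(\F_{aj}\bm V-\bm V\F_{aj})\big].
\]
\end{lemma}

\begin{proof}
Let $W_0$ be $W$ with $A_a$ replaced by a fresh register $A_0$. The operator $\E[\bm W_0\bm V]$ commutes with every simultaneous rotation of $A_0$ and $(A_j)_{j\in J}$. It therefore commutes with each generator $\sum_{j\in J\cup\{0\}}|p\rangle\langle q|_{A_j}$, and hence with $\F_{a0}+\sum_{j\in J}\F_{aj}$. Multiply this vanishing commutator on the left by $\F_{a0}$ and trace out $A_0$. The claim follows from $\F_{a0}W_0\F_{a0}=W$ and $\tr_{A_0}(\F_{a0}W_0)=W$.
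\end{proof}

\subsection{Access models}

\begin{definition}
An \emph{$n$-query coherent adaptive algorithm} alternates $n$ uses of the unknown channel with arbitrary operations on an arbitrary finite-dimensional memory. It is a \emph{tester} if it ends by accepting or rejecting. A \emph{Choi-state procedure} is an arbitrary operation on copies of $\rho_\M$.
\end{definition}

For a state $\omega$ on $n$ slots, let $\omega_t$ be its marginal on the first $t$ slots. Call $\omega$ \emph{causal} if
\begin{equation}\label{eq:causal}
\omega_t=\tr_{B_t}\omega_t\otimes\tau_{B_t}\qquad\text{for every }t .
\end{equation}
We use the standard representation of testers~\cite{GW07,CDP09}, divided by $b^n$. It states that for every $n$-query tester, randomized or not, there are a causal state $\omega$ and an operator $0\preceq T\preceq\omega$ such that the channel $\M_H$ is accepted with probability
\[
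f(H):=\tr\big[T(I+H)^{\otimes n}\big].
\]
The acceptance probability in a random basis is $\bar f(H):=\E f(\bm H)$. A tester that distinguishes $\M_H$ from $\M_{H'}$ in an unknown basis has $|\bar f(H)-\bar f(H')|\ge1/3$.

For any operator $O$ on $k$ slots, define
\begin{equation}\label{eq:deriv}
\nabla^kf(H)[O]:=\sum_{t_1,\dots,t_k\text{ distinct}}\tr\Big[T\Big(O_{t_1\cdots t_k}\otimes\bigotimes_{t\notin\{t_1,\dots,t_k\}}(I+H)_t\Big)\Big].
\end{equation}
For $O=X_1\otimes\dots\otimes X_k$, this is the mixed derivative of $f$ in the directions $X_1,\dots,X_k$. Throughout,
\[
\Lambda:=\sqrt{10\,n\ln d}\,/\eta .
\]

\section{Fourier Growth Bound}

For $S\subseteq[n]$, obtain $\widehat T(S)$ from the marginal of $T$ on the slots in $S$ by applying $W\mapsto W-\tr_{B_t}W\otimes\tau_{B_t}$ for every $t\in S$. Then $f(H)=\sum_S\tr[\widehat T(S)H^{\otimes|S|}]$ for centered $H$.

\begin{theorem}[Fourier growth of adaptive testers]\label{thm:fourier}
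For every $n$-query coherent adaptive tester and every $k\ge1$,
\begin{equation}\label{eq:fourier}
\sum_{|S|=k}\|\widehat T(S)\|_1^2\le k!\,(10\ln d)^k .
\end{equation}
Moreover, for every $\eta$-noisy $H$ and every centered operator $O$ on $k$ slots,
\begin{equation}\label{eq:bernstein}
\big|\nabla^kf(H)[O]\big|\le k!\,\Lambda^k\,\|O\|_\infty .
\end{equation}
\end{theorem}

We select the elements of $S$ from the last to the first. Each selected slot moves into an auxiliary register, which adds $O(\log d)$ to the information available about earlier outputs.

In proving Eqn.~\eqref{eq:fourier} we may assume $\omega\succ0$. Indeed, we can replace $(T,\omega)$ by $((1-\epsilon)T,(1-\epsilon)\omega+\epsilon\tau)$ and let $\epsilon\to0$.

\subsection{Selecting one slot}

Let $\Theta$ be a Hermitian operator on slots $1,\dots,s$ and an auxiliary register $R$. For an integer $j\ge1$, define the potential
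\[
\Phi_j(\Theta):=\|\Theta\|_1^2+d^{-2j}\,\chi(\Theta,\omega_s\otimes\tau_R).
\]
For $t\le s$, let $\Theta_t$ be the marginal on slots $1,\dots,t$ and $R$. Put
\[
\widetilde\Theta_t:=\tr_{B_t}\Theta_t,\qquad\Cen_t\Theta:=\Theta_t-\widetilde\Theta_t\otimes\tau_{B_t}.
\]
When evaluating the potential of $\Cen_t\Theta$, we regard it as an operator on slots $1,\dots,t-1$ with auxiliary register $A_tB_tR$.

\begin{lemma}\label{lem:step}
$\sum_{t=1}^s\Phi_{j+1}(\Cen_t\Theta)\le8j\ln d\cdot\Phi_j(\Theta)$.
\end{lemma}

\begin{proof}
Write $\sigma:=\omega_s\otimes\tau_R$. By Eqn.~\eqref{eq:causal}, $\sigma_t=\widetilde\sigma_t\otimes\tau_{B_t}$.

\medskip\noindent\textbf{Step 1: The $\chi$ terms.}
Since $\tr_{B_t}\Cen_t\Theta=0$, the cross terms vanish when we expand $\Theta_t=\Cen_t\Theta+\widetilde\Theta_t\otimes\tau_{B_t}$. Hence
\[
\chi(\Theta_t,\sigma_t)=\chi(\Cen_t\Theta,\sigma_t)+\chi(\widetilde\Theta_t,\widetilde\sigma_t)\ge\chi(\Cen_t\Theta,\sigma_t)+\chi(\Theta_{t-1},\sigma_{t-1}).
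\]
Telescoping gives $\sum_t\chi(\Cen_t\Theta,\sigma_t)\le\chi(\Theta,\sigma)$. By Eqn.~\eqref{eq:weyl}, $\sigma_t\preceq d^2\sigma_{t-1}\otimes\tau_{A_tB_t}$. Inversion reverses this order, so
\begin{equation}\label{eq:chisum}
\sum_t\chi(\Cen_t\Theta,\sigma_{t-1}\otimes\tau_{A_tB_t})\le d^2\chi(\Theta,\sigma).
\end{equation}

\noindent\textbf{Step 2: The trace norms.}
Suppose first that $\Theta=p\rho$ for a state $\rho$ and $p>0$. The chain rule, Pinsker's inequality and monotonicity give
\[
D(\rho_t\|\sigma_t)=D(\rho_t\|\widetilde\rho_t\otimes\tau_{B_t})+D(\widetilde\rho_t\|\widetilde\sigma_t)\ge\tfrac12\|\Cen_t\rho\|_1^2+D(\rho_{t-1}\|\sigma_{t-1}).
\]
Telescope, apply Eqn.~\eqref{eq:pinsker}, and use $\ln y\le2j\ln d+d^{-2j}y$. This yields
\[
\sum_t\|\Cen_t\Theta\|_1^2\le2p^2\ln\frac{\chi(\Theta,\sigma)}{p^2}\le4j\ln d\cdot p^2+2d^{-2j}\chi(\Theta,\sigma).
\]
For general $\Theta$, apply this to its positive and negative parts $\Theta_\pm$. We have $\Theta^2=\Theta_+^2+\Theta_-^2$ and $\|\Theta_+\|_1^2+\|\Theta_-\|_1^2\le\|\Theta\|_1^2$. Together with $\|\Cen_t\Theta\|_1^2\le2\|\Cen_t\Theta_+\|_1^2+2\|\Cen_t\Theta_-\|_1^2$, this gives
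\begin{equation}\label{eq:tracesum}
\sum_t\|\Cen_t\Theta\|_1^2\le8j\ln d\cdot\|\Theta\|_1^2+4d^{-2j}\chi(\Theta,\sigma).
\end{equation}
Add $d^{-2j-2}$ times Eqn.~\eqref{eq:chisum} to Eqn.~\eqref{eq:tracesum}, and note that $5\le8\ln2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fourier}}

\begin{proof}
From $0\preceq T\preceq\omega$ we get $T\omega^{-1}T\preceq T$. Thus $\chi(T,\omega)\le1$ and $\Phi_1(T)\le5/4$. For $S=\{t_1<\dots<t_k\}$, the coefficient $\widehat T(S)$ is a partial trace of $\Cen_{t_1}\cdots\Cen_{t_k}T$. Applying Lemma~\ref{lem:step} $k$ times gives
\[
\sum_{|S|=k}\|\widehat T(S)\|_1^2\le\sum_{t_1<\dots<t_k}\Phi_{k+1}(\Cen_{t_1}\cdots\Cen_{t_k}T)\le\tfrac54\,k!\,(8\ln d)^k,
\]
which proves Eqn.~\eqref{eq:fourier}.

Now let $O$ be centered. At $H=0$, each set $S$ appears in $k!$ orders in Eqn.~\eqref{eq:deriv}. By Cauchy--Schwarz,
\begin{equation}\label{eq:atzero}
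|\nabla^kf(0)[O]|\le k!\,\|O\|_\infty\sum_{|S|=k}\|\widehat T(S)\|_1\le k!\,\|O\|_\infty(10n\ln d)^{k/2}.
\end{equation}

For an $\eta$-noisy $H$, modify each query of the tester as follows. With probability $\eta$, make the query. Otherwise apply the known channel $\M_{H/(1-\eta)}$ in its place, and make a dummy query whose output is discarded. The new tester accepts a channel $\M_X$ with probability $f'(X)=f(H+\eta X)$. Hence $\nabla^kf'(0)$ and $\eta^k\nabla^kf(H)$ agree on tensor products of centered Hermitian operators. These products span the centered operators on $k$ slots. Eqn.~\eqref{eq:atzero} for $f'$ now gives Eqn.~\eqref{eq:bernstein}.
\end{proof}

\section{Lower Bounds for General Noisy Channels}

\begin{theorem}\label{thm:general}
Let $\M=\M_H$ and $\M'=\M_{H'}$ be $\eta$-noisy channels.
\begin{enumerate}
\item[(a)] Every $n$-query coherent adaptive tester satisfies
\[
|\bar f(H)-\bar f(H')|\le\Gamma^{O(1)}\sqrt n\,\big(\|\rho_\M-\rho_{\M'}\|_1+1/d\big).
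\]
\item[(b)] Suppose that $\M'\ne\M$ is a state-replacement channel, and put
\[
\kappa:=\|\rho_\M-\rho_{\M'}\|_2+\|\M(\tau)-\M'(\tau)\|_2 .
\]
Then $O(1/\kappa^2)$ Choi states distinguish $\M$ from $\M'$ in an unknown basis. Every coherent adaptive tester needs $\Omega\big(\eta^2/(\kappa^2b^2\log^3d)\big)$ queries to do so.
\end{enumerate}
\end{theorem}

Up to a constant factor, $\kappa$ is the average-case distance of~\cite{MPO23}. Both parts follow from a bound on the derivatives of $\bar f$, which is also the input to Section~\ref{sec:cq}.

\subsection{Derivatives in a random basis}

Let $Z_1,Z_2,\dots$ be centered operators on $AB$. The \emph{word} of a list $(i_1,\dots,i_r)$ of distinct indices is
\[
w=(Z_{i_1})_{AB_{i_1}}\cdots(Z_{i_r})_{AB_{i_r}} .
\]
Its letters share one input register, and each has its own output register. The empty list has word $I$.

\begin{lemma}\label{lem:twirl}
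Let $Z,X_1,\dots,X_k$ be centered and Hermitian, and let $H=I_A\otimes Y+Z$ be $\eta$-noisy. Put $Z_i:=X_i$ for $i\le k$ and $Z_i:=Z$ for $i>k$. Call a word \emph{marked} if its list contains an index $i\le k$. Suppose that $\|Z_i\|_\infty\le\nu$ for all $i$, and that $\|\tr_Aw\|_\infty\le\nu^r$ for every marked word $w$ of length $r$. If $8kK\Lambda\nu\le d$, then
\[
\big|\nabla^k\bar f(H)[X_1\otimes\dots\otimes X_k]\big|\le k!\,\Big(\frac{9k\Lambda\nu}{d}\Big)^k .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Diagrams.}
Let $l\ge k$. Distribute the indices $1,\dots,l$, each exactly once, among ordered lists. There is one \emph{open} list, possibly empty, for each $a\in[l]$, and there may be any number of marked \emph{closed} lists. A \emph{diagram of size $l$} is an operator
\[
O=\pi\prod_{a=1}^l w_a^{(a)}\prod_{w\text{ closed}}\tr_Aw .
\]
Here $\pi$ permutes $A_1,\dots,A_l$, the $w_a$ are the open words, and a superscript names the input register on which a word acts.

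Each output register is touched by exactly one letter, so $O$ is centered. Also $\|O\|_\infty\le\nu^l$. Let $M(l,j)$ be the maximum of $|\E\,\nabla^lf(\bm H)[\bm O]|$ over diagrams of size $l$ with at least $j$ marked open words. The quantity in the lemma is at most $M(k,k)$. By Eqn.~\eqref{eq:bernstein},
\begin{equation}\label{eq:apriori}
M(l,j)\le l!\,(\Lambda\nu)^l .
\end{equation}

\noindent\textbf{Step 2: A recursion.}
Let $j\ge1$ and choose a marked open word $w_a$. In each summand of Eqn.~\eqref{eq:deriv}, apply Lemma~\ref{lem:sd} with $W=w_a^{(a)}$. For $V$ take the product of the other open words and of the factors $I+H$ on the remaining $n-l$ slots. Three kinds of terms appear.
\begin{itemize}
\item The trace term turns $w_a$ into a closed word.
\item Each other slot $a'$ of the diagram gives two diagrams of size $l$, because
\[
w_a^{(a)}\big(\F_{aa'}w_{a'}^{(a')}-w_{a'}^{(a')}\F_{aa'}\big)=\F_{aa'}(w_aw_{a'})^{(a')}-\F_{aa'}w_a^{(a')}w_{a'}^{(a)} .
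\]
\item On each remaining slot, $I+I_A\otimes Y$ commutes with the swap. We get the same two terms, with $w_{a'}$ the single letter $Z$. Summing over the position of this slot turns $\nabla^lf$ into $\nabla^{l+1}f$, evaluated on two diagrams of size $l+1$.
\end{itemize}
The first two kinds lose at most one marked open word, and the third loses none. Therefore
\begin{equation}\label{eq:rec}
M(l,j)\le\frac{2l}{d}\,M(l,j-1)+\frac2d\,M(l+1,j).
\end{equation}

\noindent\textbf{Step 3: Solving the recursion.}
Put $L:=kK$. We claim that for $k\le l\le L$ and $0\le j\le k$,
\[
M(l,j)\le(\Lambda\nu)^l\Big[(l+j)!\,(4/d)^j+l!\,2^{l-L}\Big].
\]
If $j=0$, or $l=L$, or $4l\ge d$, this follows from Eqn.~\eqref{eq:apriori}. Otherwise induct upwards in $j$ and downwards in $l$. Substituting the claim into the right side of Eqn.~\eqref{eq:rec} reproduces the two terms, multiplied respectively by at most
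\[
\frac12+\frac{2\Lambda\nu(l+j+1)}{d}\qquad\text{and}\qquad\frac{2l}{d}+\frac{4\Lambda\nu(l+1)}{d}.
\]
Both are at most $1$, since $l+1\le L$, $j\le L$, $4l<d$ and $8L\Lambda\nu\le d$. This proves the claim. Finally $2^{k-L}\le d^{-k}$, so
\[
M(k,k)\le(\Lambda\nu/d)^k\big[(2k)!\,4^k+k!\big]\le k!\,(9k\Lambda\nu/d)^k.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
The segment from $H'$ to $H$ consists of $\eta$-noisy operators. We bound the derivative of $\bar f$ along it.

(a) If $8K\Lambda b^2>d$, the claimed bound exceeds $1$ for a suitable exponent. Otherwise apply Lemma~\ref{lem:twirl} with $k=1$, $Y=0$, $\nu=b^2$ and $X_1=|u\rangle\langle u|\otimes E_\alpha$, where $u$ is a unit vector. A marked word has the form $w'X_1w''$. Its partial trace is $E_\alpha\otimes\langle u|w''w'|u\rangle$, so the hypothesis on words holds. Hence the derivative in the direction $X_1$ is at most $9\Lambda b^2/d$ in absolute value.

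Write $H-H'=\sum_\alpha G_\alpha\otimes E_\alpha$. Then $\|G_\alpha\|_1\le\|H-H'\|_1=db\,\|\rho_\M-\rho_{\M'}\|_1$. Diagonalizing each $G_\alpha$ gives $|\bar f(H)-\bar f(H')|\le9\Lambda b^5\|\rho_\M-\rho_{\M'}\|_1$.

(b) By \cite[Theorem~1.4]{BOW19}, $O(1/\epsilon^2)$ copies suffice to test whether a state equals a known state or is $\epsilon$-far from it in Hilbert--Schmidt norm. Both terms of $\kappa$ are unchanged when the input of $\M$ is rotated, and one of them is at least $\kappa/2$. Apply that test to the Choi state or to its output marginal accordingly.

For the lower bound, write $H'=I_A\otimes Y$ and $X:=H-H'$. Put
\[
\nu:=\max\big\{\|X\|_\infty,\ \|\tr_AX\|_\infty,\ \|\tr_AX^2\|_\infty^{1/2}\big\}\le\|X\|_2+\|\tr_AX\|_2=db\kappa .
\]
Use Lemma~\ref{lem:twirl} with $k=1$, $X_1=X$ and $Z=sX$ for $s\in[0,1]$. The hypothesis holds for words of length one by definition. For longer words it follows from the Cauchy--Schwarz inequality for the completely positive map $\tr_A$:
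\[
\|\tr_A(X_{AB_i}\,w\,X_{AB_{i'}})\|_\infty\le\|\tr_AX^2\|_\infty\,\|w\|_\infty .
\]
If $14K\Lambda\nu\le d$, we obtain $|\bar f(H)-\bar f(H')|\le9\Lambda\nu/d\le9/28<1/3$. A successful tester therefore has
\begin{equation}\label{eq:nu}
n=\Omega\Big(\frac{\eta^2d^2}{\nu^2\log^3d}\Big),
\end{equation}
and $\nu\le db\kappa$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dep}]
We use the rank-one family of~\cite{GJD26}. Choose a traceless Hermitian $W$ on $B$ with $\|W\|_1=b$ and $\|W\|_\infty\le3/2$. Put $H=2\varepsilon|1\rangle\langle1|\otimes W$ and $H'=0$. The outputs of $\M_H$ on $|1\rangle$ and $|2\rangle$ are $2\varepsilon$ apart in trace norm. So every rotation of $\M_H$ is $\varepsilon$-far from every state-replacement channel. Apply Eqn.~\eqref{eq:nu} with $\eta=1/4$ and $\nu\le3\varepsilon$.
\end{proof}

\section{Lower Bound for Classical-Quantum Channels}\label{sec:cq}

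\begin{theorem}[Testers see only power sums]\label{thm:moments}
For all $x,y\in\Cc^d$ and every $n$-query coherent adaptive tester,
\[
|\bar f(H_x)-\bar f(H_y)|\le\Gamma^{O(1)}\,\frac{\sqrt n}{d}\,\big(\Delta(x,y)+h\big).
\]
\end{theorem}

The lists may differ in all $d$ entries, so adding up the effects of single replacements would lose a factor $d$. We instead compensate each replacement by a formal correction that keeps the low power sums fixed. The error of one step then drops to order $K$.

\subsection{Reduction to a symmetric function}

Identify $Y=h\sum_\alpha\xi_\alpha E_\alpha\in\Cc$ with its coordinate vector $\xi\in[-1,1]^m$, and put $F(x):=\bar f(H_x)$. This is a polynomial with values in $[0,1]$ on $\Cc^d$. It is symmetric under permutations of $x_1,\dots,x_d$. Define
\[
\theta:=9K^2\Lambda h\sqrt b/d .
\]

\begin{lemma}\label{lem:partials}
If $\theta\le1$, then every partial derivative of $F$ of order $1\le k\le K$ is at most $\theta^k$ in absolute value on $\Cc^d$.
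\end{lemma}

\begin{proof}
The coordinate directions are $|i\rangle\langle i|\otimes hE_\alpha$. Apply Lemma~\ref{lem:twirl} with $Z=H_x$ and $\nu=h\sqrt b$. All letters are diagonal on $A$, so at most one basis vector contributes to the partial trace of a marked word. The hypothesis on words follows, and $k!\,(9k\Lambda\nu/d)^k\le\theta^k$.
\end{proof}

\subsection{Formal corrections and a balanced order}

Let $\beta$ range over multi-indices in $m$ variables with $1\le|\beta|<K$. For a list $z$ of points of $\R^m$, put $p_\beta(z):=\sum_iz_i^\beta$ and $p(z):=(p_\beta(z))_\beta$. Give $p_\beta$ the weight $|\beta|$. A real vector $\mu=(\mu_\beta)$ is \emph{$r$-bounded} if $|\mu_\beta|\le r^{|\beta|}$ for every $\beta$. Such a vector need not consist of the power sums of any list.

\begin{lemma}[Formal evaluation]\label{lem:formal}
Let $g$ be a symmetric polynomial of degree less than $K$ in at least $K$ points of $\R^m$. There is a unique polynomial $q$ of weight less than $K$ with $g=q\circ p$. Write $g[\mu]:=q(\mu)$. If $g$ is homogeneous of degree $k$, its partial derivatives of order $k$ are bounded by $M$, and $\mu$ is $r$-bounded, then
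\[
|g[\mu]|\le M(2mr)^k .
\]
\end{lemma}

\begin{lemma}[Balanced order]\label{lem:order}
Any family of at most $d$ vectors $w_i=(w_{i,\beta})_\beta$ with entries in $[-2,2]$ can be ordered so that, for all $j$ and $\beta$,
\[
\Big|\sum_{i\le j}w_{i,\beta}\Big|\le\Big|\sum_iw_{i,\beta}\Big|+8Kb^{2|\beta|}.
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:formal} and~\ref{app:order}.

\subsection{Proof of Theorem~\ref{thm:moments}}

\begin{proof}
Put $r:=\Delta(x,y)/h+10Kb^2$ and $\gamma:=2mr\theta$. It suffices to prove
\begin{equation}\label{eq:goal}
|F(x)-F(y)|\le4K\gamma .
\end{equation}
This is trivial when $\gamma>1/2$. Assume $\gamma\le1/2$, so that Lemma~\ref{lem:partials} applies.

\medskip\noindent\textbf{Step 1: Reserving $K$ points.}
Set the last $\min\{K,d\}$ points of both lists to zero. This changes $F(x)-F(y)$ by at most $2Km\theta\le K\gamma$, which settles the case $d\le K$. Otherwise let $x',y'\in\Cc^{d-K}$ be the remaining lists.

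For $|\beta|=k$, the number $h^kp_\beta(x)$ is the pairing of $\sum_ix_i^{\otimes k}$ with an operator $b^{-k}E_{\alpha_1}\otimes\dots\otimes E_{\alpha_k}$. That operator has trace norm at most $1$. Hence $|p_\beta(x')-p_\beta(y')|\le(\Delta(x,y)/h)^k+2K$. By Lemma~\ref{lem:order}, we can reorder the pairs $(x_i,y_i)$, $i\le d-K$, so that every vector
\[
\mu^{(j)}:=\sum_{i\le j}\big(p(x_i)-p(y_i)\big),\qquad0\le j\le d-K,
\]
is $r$-bounded.

\medskip\noindent\textbf{Step 2: Corrected values.}
For $u\in\Cc^{d-K}$, let $P_u$ be the Taylor polynomial of degree $K-1$ of $z\mapsto F(u,z)$ at $z=0$. It is symmetric in the $K$ reserved points. Put
\[
u^{(j)}:=(y_1,\dots,y_j,x_{j+1},\dots,x_{d-K}),\qquad V_j:=P_{u^{(j)}}[\mu^{(j)}].
\]
Then $V_0=F(x',0)$. By Lemmas~\ref{lem:partials} and~\ref{lem:formal},
\[
|V_{d-K}-F(y',0)|\le\sum_{k\ge1}\gamma^k\le2\gamma .
\]

\noindent\textbf{Step 3: One replacement.}
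Fix $j$. Let $u$ be the list $u^{(j)}$ with its $j$th point removed, and let $v\in\Cc$ occupy that position. Let $G(v,z)$ be the Taylor polynomial of total degree $K-1$ of $(v,z)\mapsto F(u,v,z)$ at the origin. It is symmetric in these $K+1$ points. Hence
\[
G(v,z)=q\big(p(v)+p(z)\big)
\]
for a polynomial $q$ of weight less than $K$ that depends only on $u$. By uniqueness in Lemma~\ref{lem:formal}, $G(v,\cdot)[\mu]=q(p(v)+\mu)$.

Consider the part of degree $k<K$ of $P_{(u,v)}-G(v,\cdot)$. Each of its partial derivatives of order $k$ is the remainder, at order $K-k$, of the Taylor expansion in $v$ of a derivative of $F$ of order $k$. The segment from $0$ to $v$ lies in $\Cc$. So Lemma~\ref{lem:partials} bounds this remainder by $m^{K-k}\theta^K$. For $r$-bounded $\mu$, Lemma~\ref{lem:formal} now gives
\[
\big|P_{(u,v)}[\mu]-q(p(v)+\mu)\big|\le\sum_{k=0}^{K-1}m^{K-k}\theta^K(2mr)^k\le K\gamma^K .
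\]
Apply this to $(v,\mu)=(x_j,\mu^{(j-1)})$ and to $(v,\mu)=(y_j,\mu^{(j)})$. The argument of $q$ is the same in both cases. Therefore $|V_j-V_{j-1}|\le2K\gamma^K$.

\medskip\noindent\textbf{Step 4: Summing the errors.}
Since $d\gamma^{K-1}\le d\,2^{1-K}\le1$, all replacements together cost at most $2K\gamma$. The total error is at most $(3K+2)\gamma\le4K\gamma$. This proves Eqn.~\eqref{eq:goal}.
\end{proof}

\section{Simulation by Choi States}

\begin{theorem}[Simulation]\label{thm:sim}
There is a universal constant $c$ with the following property. Let $0<\delta\le1/2$ and
\[
1\le n\le(\delta/\Gamma)^c\,d^2/h^2 .
\]
For every $n$-query coherent adaptive algorithm there is a procedure on at most $(\Gamma/\delta)^cn$ Choi states such that the following holds for every $\M\in\mathsf{CQ}(\eta,h)$. The output of the procedure is within trace distance $\delta$ of the output of the algorithm on $\M\circ\Ad_{\bm U}$, averaged over Haar-random $\bm U$.
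\end{theorem}

A tester for Problem~\ref{prob:inv} remains correct when the input is rotated at random. Taking $\delta=1/10$ and a majority vote over a constant number of runs therefore turns it into a Choi-state tester, whenever $\mathcal P_0,\mathcal P_1\subseteq\mathsf{CQ}(\eta,h)$ and $n$ is in the stated range.

\subsection{Estimating the power sums}

\begin{lemma}\label{lem:est}
Let $N\ge K$ and $0<\delta<1$. There is a measurement on $KN$ copies of the Choi state of $\Q_x\circ\Ad_U$, independent of $x\in\Cc^d$ and $U$, whose outcome $\widehat x\in\Cc^d$ satisfies
\[
\Delta(x,\widehat x)\le\frac{\Gamma^{O(1)}}{\delta}\Big(h+\frac d{\sqrt N}\Big)
\]
with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Write the Choi state as $\rho=(I+\sum_\alpha H_\alpha\otimes E_\alpha)/(db)$. The operators $H_\alpha$ commute and have norm at most $h$. For $\alpha\in[m]^k$, put $t_\alpha(x):=\tr(H_{\alpha_1}\cdots H_{\alpha_k})$. Then
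\begin{equation}\label{eq:expand}
\sum_ix_i^{\otimes k}=\sum_{\alpha\in[m]^k}t_\alpha(x)\,E_{\alpha_1}\otimes\dots\otimes E_{\alpha_k}.
\end{equation}
We spend a separate batch of $N$ copies on each $k\le K$.

\medskip\noindent\textbf{Step 1: An unbiased observable.}
Let $\pi$ be the cyclic shift of $k$ input registers, and put
\[
O_\alpha:=d^k\,\frac{\pi+\pi^\dagger}{2}\otimes E_{\alpha_1}\otimes\dots\otimes E_{\alpha_k}.
\]
Contracting slot $i$ with $\rho$ inserts $H_{\alpha_i}/d$ into the cycle. Hence $\tr(O_\alpha\rho^{\otimes k})=t_\alpha(x)$. Contracting all but $j\ge1$ slots leaves an operator of norm at most $(d\sqrt b)^jh^{k-j}$. Let $\overline O_\alpha$ be the average of $O_\alpha$ over all ordered choices of $k$ distinct copies from the batch.

\medskip\noindent\textbf{Step 2: Its variance.}
We use the Hoeffding decomposition, as in~\cite{GB10}. For the inner product $\tr(\rho X^\dagger X')$, the operators on one slot split orthogonally into scalars and operators of mean zero. Contraction with $\rho$ is the projection onto the scalars. So $\overline O_\alpha$ is an orthogonal sum of components indexed by sets of copies.

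A given set of $j$ copies is contained in a fraction $\binom kj/\binom Nj$ of the choices. Its component therefore has norm at most $\binom kj\binom Nj^{-1}(d\sqrt b)^jh^{k-j}$. Using $\binom Nj\ge(N/K)^j$, we get
\[
\operatorname{Var}\overline O_\alpha\le\sum_{j=1}^k\binom kj^2\binom Nj^{-1}(d^2b)^jh^{2(k-j)}\le s^{2k},\qquad s:=h+d\sqrt{bK/N}.
\]

\noindent\textbf{Step 3: Measuring all the observables.}
The $m^k$ observables need not commute, so we measure them coarsely, one after another. For each of them, divide $\R$ into bins of width $\ell_k:=4K(ms)^k/\delta$ with a uniformly random offset, and measure only the bin. On the undisturbed state, the outcome differs from the bin containing $t_\alpha(x)$ with probability at most $s^k/\ell_k$, on average over the offset.

The quantum union bound~\cite{Gao15} states that projective tests with individual failure probabilities $\epsilon_i$ all pass in sequence with probability at least $1-4\sum_i\epsilon_i$. So batch $k$ returns all the correct bins except with probability $4m^ks^k/\ell_k=\delta/K$.

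Output any $\widehat x\in\Cc^d$ whose numbers $t_\alpha(\widehat x)$ lie in all the observed bins, or $0$ if there is none. When all bins are correct, $x$ itself qualifies. Eqn.~\eqref{eq:expand} then bounds the $k$th term of $\Delta(x,\widehat x)$ by $m\sqrt b\,\ell_k^{1/k}\le4Km^2\sqrt b\,s/\delta$ for $k\le K$. For $k>K$ that term is at most $(2d)^{1/k}h\le2h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

\begin{proof}
The procedure obtains $\widehat x$ from Lemma~\ref{lem:est}, with failure probability $\delta/2$. It then samples $\bm U$ and runs the algorithm on the known channel $\Q_{\widehat x}\circ\Ad_{\bm U}$.

Any two-outcome measurement of the output turns the algorithm into a tester. The two acceptance probabilities to be compared are $\bar f(H_x)$ and $\E\,\bar f(H_{\widehat x})$. By Theorem~\ref{thm:moments}, they differ by at most
\[
\frac\delta2+\frac{\Gamma^{O(1)}}{\delta}\Big(\frac{h\sqrt n}{d}+\sqrt{\frac nN}\Big).
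\]
Take $N=\lceil(\Gamma/\delta)^{c'}n\rceil$ for a large constant $c'$, and then take $c$ sufficiently larger than $c'$. The difference is at most $\delta$, and $KN\le(\Gamma/\delta)^cn$.
\end{proof}

\begin{corollary}[Cost of distinguishing two channels]\label{cor:formula}
There is a universal constant $c$ such that the following holds for all $x,y\in\Cc^d$, with $\Delta:=\Delta(x,y)$. Distinguishing $\Q_x$ from $\Q_y$ in an unknown basis takes at least $\Gamma^{-c}d^2/(\Delta+h)^2$ coherent adaptive queries. If $\Delta\ge\Gamma^ch$, then $\Gamma^cd^2/\Delta^2$ Choi states suffice.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:moments}. The distance in Eqn.~\eqref{eq:dist} satisfies the triangle inequality, so for the upper bound it suffices to estimate the list to within $\Delta/3$. Lemma~\ref{lem:est} does this with $\delta=1/3$ and $N=\lceil\Gamma^{c'}d^2/\Delta^2\rceil$ for a large constant $c'$. The condition $N\ge K$ holds because $\Delta\le2db$.
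\end{proof}

For example, fix $k$ and let $d$ be a multiple of $k$. Give $G$ the eigenvalues $\frac12\cos\frac{2j\pi}{k}$ and $G'$ the eigenvalues $\frac12\cos\frac{(2j+1)\pi}{k}$, for $0\le j<k$, each repeated $d/k$ times. Their power sums first differ in degree $k$, and $\Delta=\Theta(d^{1/k})$. Distinguishing the measurements $(I\pm G)/2$ and $(I\pm G')/2$ in an unknown basis therefore costs $d^{2-2/k}$ in both models, up to polylogarithmic factors.

\subsection{Optimality of the range}

\begin{theorem}\label{thm:sharp}
Let $d^2\le n\le d^3$. There are two $\frac12$-noisy two-outcome measurements that $O(n)$ adaptive queries distinguish in an unknown basis, but for which $\Omega(n^2/d^2)$ Choi states are necessary.
\end{theorem}

At $n=d^{2+a}$, $0<a\le1$, any simulation thus has overhead $\Omega(d^a)$. The proof is in Appendix~\ref{app:sharp}.

\section{AI Statement}
This paper, including its proofs, was produced by an AI system.

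\appendix

\section{Proof of Lemma~\ref{lem:formal}}\label{app:formal}

\begin{proof}
Let $g$ be homogeneous of degree $k\ge1$. By symmetry, the derivative of $g$ with respect to $z_{i_1,\alpha_1},\dots,z_{i_k,\alpha_k}$ depends on $i$ only through the partition $\Pi$ of $[k]$ that records which $i_t$ coincide. Call this derivative $g_{\alpha,\Pi}$. Then
\[
g(z)=\frac1{k!}\sum_{\alpha\in[m]^k}\sum_\Pi g_{\alpha,\Pi}\sum_{i\text{ of type }\Pi}\ \prod_{t=1}^kz_{i_t,\alpha_t}.
\]
If $\Pi$ has $e$ blocks, the innermost sum runs over $e$ distinct indices $j_1,\dots,j_e$. The indicator that they are distinct equals $\det(\delta_{j_aj_{a'}})_{a,a'}$. Expanding the determinant writes that sum as a signed sum of $e!$ products of power sums, each of weight $k$. This proves existence.

The sum of $e!$ over all $\Pi$ counts the ordered set partitions of $[k]$, and is at most $2^kk!$. Hence $|g[\mu]|\le Mm^k2^kr^k$.

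For uniqueness, consider a linear relation among distinct products of power sums of weight less than $K$. Among those with nonzero coefficient, choose a product $p_{\beta_1}\cdots p_{\beta_e}$ with the most factors. Since $e<K$, it contains the monomial $z_1^{\beta_1}\cdots z_e^{\beta_e}$. No other product with at most $e$ factors contains this monomial, which is a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:order}}\label{app:order}

\begin{proof}
There are at most $N_k:=(m+1)^k=b^{2k}$ multi-indices with $1\le|\beta|\le k$.

\medskip\noindent\textbf{Step 1: Halving.}
Given an even number of the vectors, pair them arbitrarily. Let $e_j$ be the difference within pair $j$, so its entries lie in $[-4,4]$. We choose signs by the rounding method of Beck and Fiala~\cite{BF81}.

Start with all $s_j=0$, and call $j$ free while $|s_j|<1$. Run phases $k=K-1,\dots,1$. In phase $k$, as long as more than $N_k$ indices are free, there is a nonzero direction in the free variables that preserves $\sum_js_je_{j,\beta}$ for all $|\beta|\le k$. Move along it until another variable reaches $\pm1$. After the last phase, round the free variables arbitrarily.

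For $|\beta|=k$, the sum is zero at the end of phase $k$. Afterwards at most $N_k$ variables change, each by at most $2$. So the final sum is at most $8N_k$ in absolute value. The signs split the vectors into two halves of equal size. In coordinate $\beta$, each half has sum within $4N_{|\beta|}$ of half the total.

\medskip\noindent\textbf{Step 2: Ordering.}
Pad the family with zero vectors to size $2^{K-1}\ge d$, halve it recursively, and order the leaves of the resulting tree from left to right. A node at depth $j$ has sum within $8N_{|\beta|}$ of $2^{-j}$ times the total. Every prefix is a disjoint union of at most $K$ nodes, whose fractions $2^{-j}$ add up to at most $1$. The bound follows, and deleting the padding preserves it.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Put $\zeta:=d^{3/2}/(4n)\le1/4$. Consider the effects $(I\pm G)/2$, where $G=\lambda|v\rangle\langle v|$ for an unknown unit vector $v$ and $\lambda\in\{\frac14,\frac14+\zeta\}$. Both measurements are $\frac12$-noisy.

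\medskip\noindent\textbf{Choi states.}
For fixed $v$, the two Choi states commute and differ only in the eigenvalues $(1\pm\lambda)/(2d)$. Their relative entropy is $O(\zeta^2/d)$. By Pinsker's inequality, $\Omega(d/\zeta^2)=\Omega(n^2/d^2)$ copies are needed even when $v$ is known.

\medskip\noindent\textbf{Adaptive queries.}
Let $n':=Cn$ for a large constant $C$. A channel can be learned to diamond-norm error $\epsilon$, with probability $0.99$, from $O(d^2b^2/\epsilon^2)$ queries~\cite{MB25,CGO26}. So $n'$ queries give a Hermitian $\widehat G$ with $\|\widehat G-G\|_\infty=O(d/\sqrt{n'})\le1/20$.

Let $u$ be a top unit eigenvector of $\widehat G$. Put $a:=\langle u|G|u\rangle$ and $w:=Gu-au$. Then $a\ge3/20$. Also $w=(I-|u\rangle\langle u|)(G-\widehat G)u$, so $\|w\|^2=O(d^2/n')$. From $G^2=\lambda G$ we get
\[
\lambda=a+\|w\|^2/a .
\]
A further $n'$ queries on the input $u$ estimate $a$ with standard deviation $O(1/\sqrt{n'})$. This is $O(\zeta/\sqrt C)$, because $n\le d^3$.

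Let $(e_j)$ be an orthonormal basis of $u^\perp$. Spread $O(n')$ queries evenly over the inputs $(u\pm e_j)/\sqrt2$ and $(u\pm ie_j)/\sqrt2$. This gives independent unbiased estimates of the $2(d-1)$ real coordinates of $w$, each with variance $O(d/n')$. The inner product of two independent such estimates has mean $\|w\|^2$ and variance
\[
O\big(\|w\|^2d/n'+d^3/n'^2\big)=O(\zeta^2/C^2).
\]
For large $C$, Chebyshev's inequality shows that these estimates determine $\lambda$ to within $\zeta/3$ with probability at least $2/3$.
\end{proof}

\end{document}
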